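# Bypassing the Clusters: An Optimal Polynomial-Time Algorithm for Low-Rank Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the low-rank contextual bandit problem, also known as online matrix completion. A learner recommends one of $n$ items to each arriving user, and the mean rewards of the $m$ users form an unknown matrix of rank $r$. For well-conditioned matrices, we give a polynomial-time algorithm whose regret over $T$ recommendations is $\widetilde O(\sqrt{r(m+n)T})$, plus a term that grows only polylogarithmically with $T$. A lower bound matches the leading term up to a logarithmic factor. The previous bounds for general constant rank were $\widetilde O((m+n)^{1/3}T^{2/3})$ and $\widetilde O((m+n)^{3/4}\sqrt T)$, and the optimal rate was known only under further structure, such as rank one or clustered users. We adopt the idea of Simchi-Levi and Xu that every map from contexts to actions can be explored to an accuracy proportional to its own regret. We combine it with a correction that turns the error of linearizing a low-rank model into centered noise.

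## 1. Introduction

Collaborative filtering is a basic application of contextual bandits. The context is a user, the action is an item, and a low-rank reward matrix expresses that a few latent factors determine preferences. A rank-$r$ matrix with $m$ rows and $n$ columns has about $r(m+n)$ parameters. One therefore hopes for regret $\sqrt{r(m+n)T}$, in place of the $\sqrt{mnT}$ obtained by treating users separately.

Existing approaches fall into two groups. *Completion-based* approaches estimate a whole matrix or submatrix entry by entry. Jain and Pal (2023) obtain $T^{2/3}$ regret in this way for general rank. They obtain $\sqrt T$ regret for rank one by splitting the users into two groups, and leave higher rank open. *Linearization-based* approaches estimate the singular subspaces and then solve a misspecified linear bandit problem. Jedra et al. (2024) obtain $\widetilde O(r^{7/4}(m+n)^{3/4}\sqrt T)$ regret in this way, for incoherent and well-conditioned matrices.

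The exponent $3/4$ matters. When $m=n$, that bound says nothing until each user has received about $\sqrt m$ recommendations. The optimal rate would be informative after polylogarithmically many.

### 1.1. Our Contributions

We address the following question: *Can an efficient algorithm attain $\widetilde O(\sqrt{(m+n)T})$ regret for well-conditioned reward matrices of any constant rank, with no cluster structure?*

We show that it can. Our algorithm, `TERN`, has leading regret term $O(\sqrt{\kappa r(m+n)T\log((m+n)T)})$, where $\kappa\ge1$ measures the conditioning of the matrix. It solves $O(\log T)$ convex programs and least squares problems. We also prove an $\Omega(\sqrt{r(m+n)T})$ lower bound with $\kappa=4$, so the leading term has the right dependence on the rank as well. Table 1 compares our result with the best bounds known to us.

**Table 1.** Regret for $m\asymp n$, with constant rank and conditioning. Here $d=m+n$, and logarithms are omitted.

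| Algorithm | Regret | Further structure |
|---|---|---|
| A separate bandit for each user | $d\sqrt T$ | none |
| Explore-then-commit (Jain and Pal 2023) | $d^{1/3}T^{2/3}$ | none |
| `OCTAL` (Jain and Pal 2023) | $\sqrt{dT}$ | rank one |
| `LATTICE` (Pal et al. 2023) | $\sqrt{dT}$ | clustered users |
| Jedra et al. (2024) | $d^{3/4}\sqrt T$ | none |
| **`TERN` (this paper)** | $\sqrt{dT}$ | **none** |

### 1.2. Learning Model

At round $t$, a user $i_t\in[m]$ arrives and the learner picks an item $j_t\in[n]$. The learner then observes a reward $y_t\in[-1,1]$, drawn independently from a distribution that depends only on $(i_t,j_t)$ and has mean $M_{i_tj_t}$. The horizon $T$ is known, and the regret is
$$
\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_jM_{i_tj}-M_{i_tj_t}\Big).
$$
We first suppose that time is divided into *sweeps* of $m$ rounds, in each of which every user arrives once, in any order. This is the protocol of Jain and Pal (2023). Independent random arrivals, as in Jedra et al. (2024), are treated in §3.

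**Assumption 1.** For known $r$, $\alpha\in(0,1]$ and $s>0$, the matrix $M$ has rank $r$, its entries lie in $[-\alpha,\alpha]$, and its $r$-th singular value is at least $s\sqrt{mn}$.

We measure conditioning by
$$
\kappa:=\frac{\alpha}{s\sqrt r}.
$$
Since $rs^2mn\le\|M\|_F^2\le\alpha^2mn$, we have $\kappa\ge1$. Earlier work states its bounds in terms of the incoherence $\mu$ and the condition number $\chi$ of $M$. These give $\max_{ij}|M_{ij}|\le\mu\chi r\,\sigma_r(M)/\sqrt{mn}$, so Assumption 1 holds with $\kappa\le\mu\chi\sqrt r$. We assume nothing about reward gaps.

### 1.3. Related Work

**Low-rank bandits.** Pal et al. (2023) assume that the users form a few clusters. Baby and Pal (2024) assume a few extreme items whose convex hull contains the others. The reduction of a low-rank model to a linear model of dimension about $r(m+n)$ goes back to Jun et al. (2019), whose learner chooses both the row and the column. Jedra et al. (2024) develop this reduction for the contextual problem, and theirs is the closest work to ours.

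**Exploration with offline regression.** Simchi-Levi and Xu (2022) show that the sampling rule of Abe and Long (1999) and Foster and Rakhlin (2020) solves an "implicit optimization problem" over the *universal policy space*, the set of all maps from contexts to actions. The rule has small predicted regret, and it covers each policy to a degree governed by that policy's predicted regret. An induction over epochs, adapted from Agarwal et al. (2014), then shows that predicted and true regrets are comparable. We take this architecture from their paper. For linear rewards, related designs appear in Xu and Zeevi (2020), Foster et al. (2020), and Qin and Zhang (2026). The log-determinant criterion goes back to Kiefer and Wolfowitz (1960).

**Debiasing.** Chen et al. (2019) and Xia and Yuan (2021) debias matrix completion estimates under uniform sampling. Newey and Robins (2018) use separate samples for the two factors of a second-order remainder. Our correction is in this spirit, but it must work under very uneven sampling. The use of conditionally independent samples to get pointwise bounds in linear bandits is due to Auer (2002).

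### 1.4. Technical Challenges and Our Approach

In this discussion $r,\kappa,\alpha$ are constants, $d=m+n$, and $\eta=\sqrt{d/T}$ is the target regret per round.

**The hurdle of uniform accuracy.** Estimating every entry to accuracy $\eta$ takes about $\eta^{-2}$ samples per item, including items that nobody likes. This is too expensive. With clustered users, the near-optimal entries form a few submatrices that can be completed separately. For general rank they do not.

**The hurdle of many actions.** A black-box reduction to square-loss regression pays the square root of the number of actions. Here it gives $\sqrt{ndT}$, which is no better than ignoring the low rank.

**The hurdle of linearization.** With $N$ uniform samples, one finds a linear model of dimension $O(d)$ whose entrywise error is about $d/N$. We can afford $N=\eta T$, which makes this error $\eta$. However, linear regression can magnify a misspecification by the square root of the dimension (Lattimore et al. 2020). Balancing $N$ against $T\sqrt d\cdot d/N$ gives $d^{3/4}\sqrt T$.

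#### 1.4.1. Our Resolution

For the first hurdle, we follow Simchi-Levi and Xu and ask only that each policy be evaluated to an accuracy proportional to $\eta$ plus its regret. One convex program achieves this for all $n^m$ policies, whatever the shape of the near-optimal set. For the second, we bound the regression error at each entry separately. A union bound over $mn$ entries then covers every policy. For the third, we subtract a fresh estimate of the linearization error. What remains is no smaller, but it is almost centered given the regression weights, so it behaves like reward noise.

### 1.5. Organization and Notations

We present the algorithm and its guarantees in §2, and two extensions in §3. We explain the analysis in §4 and conclude in §5. Complete proofs are in the appendices.

For a confidence parameter $\delta\in(0,1)$, put
$$
d=m+n,\qquad D=rd,\qquad L=\ln(dT/\delta).
$$
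The $i$-th row of a matrix $A$, viewed as a column vector, is $A_i$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides powers of $L$.

## 2. Algorithm and Guarantees

### 2.1. The Algorithm

Let $C_0$ be a large absolute constant and $c$ a small one. Let $N_0$ be the least multiple of $m$ that is at least $C_0r^2dL/s^2$. For epoch $\ell\ge1$, set
$$
T_\ell=2^{\ell-1}N_0,\qquad N_\ell=N_0+\frac{\sqrt{\kappa DT_\ell L}}{\alpha},\qquad \gamma_\ell=c\sqrt{\frac{DT_\ell}{\kappa L}},\qquad \varepsilon_\ell=2^{-\ell}.
$$

To *serve* a list of pairs $(i,j)$, the learner recommends to each arriving user the next item on that user's list. A user whose list is finished receives an arbitrary item. Serving stops at the end of the sweep in which the last list is finished.

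The algorithm first computes two *sketches* $P\in\mathbb R^{m\times r}$ and $Q\in\mathbb R^{n\times r}$. They define
$$
A=MQ/n,\qquad B=M^\top P/m .
$$
A *probe* with sizes $k$ and $(k_j)_{j\in[n]}$ serves two independently drawn lists and returns unbiased estimates of $A$ and $B$:

- For each user $i$, draw $k$ independent uniform items $j$, and estimate $A_i$ by the average of $yQ_j$.
- For each item $j$, draw $k_j$ independent uniform users $i$, and estimate $B_j$ by the average of $yP_i$.

Here $y$ is the reward observed for the pair.

---

**Algorithm 1.** Tangent-space Exploration with a Randomized Nonlinear correction (`TERN`)

*Initialization.* Serve $N_0$ independent uniform pairs, and let $Y=\frac{mn}{N_0}\sum y\,e_ie_j^\top$ over these pairs. Let $P'$ and $Q'$ hold the top $r$ left and right singular vectors of $Y$, scaled to have norms $\sqrt m$ and $\sqrt n$. Obtain $P$ and $Q$ by projecting each row of $P'$ and $Q'$ onto the ball of radius $1/s$. Set $\widehat M_1=0$.

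*For epoch $\ell=1,2,\dots$:*

1. **Linearize.** Run a probe with $k=\lceil N_\ell/m\rceil$ and $k_j=\lceil N_\ell/n\rceil$, obtaining $\bar A,\bar B$. Let $\Gamma$ be the pseudoinverse of $P^\top\bar A/m$, and let
$$
\mathcal T=\{X_1\bar B^\top+\bar AX_2^\top:X_1\in\mathbb R^{m\times r},\ X_2\in\mathbb R^{n\times r}\}.
$$
Choose a basis of $\mathcal T$ that is orthonormal for $\langle\cdot,\cdot\rangle/(mn)$. Let $\phi_{ij}$ list the $(i,j)$ entries of the basis matrices.

2. **Design.** Let $g_{ij}=\max_{j'}\widehat M_\ell(i,j')-\widehat M_\ell(i,j)$ and $H(q)=\varepsilon_\ell I+\sum_{ij}q_{ij}\phi_{ij}\phi_{ij}^\top$. Find a feasible $q$ whose value is within $1$ of
$$
\max\Big\{\ln\det H(q)-\gamma_\ell\langle q,g\rangle\ :\ 0\le q_{ij}\le\tfrac1D\ \ \forall i,j,\quad \textstyle\sum_jq_{ij}\le\frac1{2m}\ \ \forall i\Big\}.\tag{1}
$$

3. **Play.** For $T_\ell$ rounds, when user $i$ arrives, *explore* item $j$ with probability $mq_{ij}+\varepsilon_\ell/n$. With the remaining probability, recommend an item with $g_{ij}=0$. Let $\mathcal I$ be the set of exploring rounds, and let $c_j$ count those that use item $j$.

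4. **Correct.** Run a new probe with $k=\lceil N_\ell/m\rceil$ and $k_j=\lceil N_\ell(1/n+c_j/T_\ell)\rceil$, obtaining $\widehat A,\widehat B$. Put
$$
Z=(\widehat A-\bar A)\,\Gamma\,(\widehat B-\bar B)^\top .
$$

5. **Regress.** Let $\widehat X$ minimize $\sum_{t\in\mathcal I}(y_t-Z_{i_tj_t}-X_{i_tj_t})^2$ over $X\in\mathcal T$. Let $\widehat M_{\ell+1}$ be $Z+\widehat X$ with entries clipped to $[-\alpha,\alpha]$.

---

**Algorithmic components and comparisons with literature.** Steps 2, 3 and 5 follow the template of `FALCON` (Simchi-Levi and Xu 2022). There is one offline fit per epoch, the learning rate $\gamma_\ell$ grows, and unused probability goes to the greedy action. With a separate feature for each entry, the determinant would factor and (1) would give a form of inverse gap weighting. Our features let different users share the cost of exploring an item.

Step 4 is the main new component. It probes popular items more, because their errors enter many regression samples. The cap $q_{ij}\le1/D$ keeps the regression from relying too heavily on one entry, and we use it to get the optimal dependence on $r$.

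### 2.2. Theoretical Guarantees

**Statistical optimality.** Our main result is the following.

**Theorem 1.** *There are absolute constants $C_0,c$ such that, under Assumption 1, with probability at least $1-\delta$ Algorithm 1 satisfies*
$$
\mathrm{Regret}(T)=O\Big(\sqrt{\kappa\,r(m+n)\,T\,L}+\frac{\kappa^2r^3(m+n)L^2}{\alpha}\Big).\tag{2}
$$
*In particular, for every $T$ and $\alpha$, the regret is $O\big(\kappa r^{3/2}L\sqrt{(m+n)T}\big)$.*

When $n=O(m)$ and $r,\kappa$ are constants, the average regret per user after $\tau$ sweeps is therefore $\widetilde O(\sqrt\tau)$. This is the rate that Jain and Pal (2023) obtain for rank one.

**Theorem 2.** *Let $r\ge4$ be a power of two that divides $m$ and $n$. Let $T\ge r(m+n)$ be a multiple of $m$. For every algorithm, there is an instance satisfying Assumption 1 with $\alpha=1$ and $\kappa=4$ on which*
$$
\mathbb E[\mathrm{Regret}(T)]\ge\tfrac1{40}\sqrt{r(m+n)T}.
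$$

For constant $r$ and $\kappa$, the two theorems match up to logarithms throughout this range of $T$. For growing $r$ and constant $\kappa,\alpha$, they match up to $\sqrt L$ once $T\ge r^5(m+n)L^3$.

**Computational efficiency.** The algorithm has $O(\log T)$ epochs. Apart from linear algebra, each epoch solves (1) to additive accuracy $1$. This is a concave maximization over an explicit polytope, with partial derivatives bounded by $mn/\varepsilon_\ell+2\gamma_\ell$. Projected gradient ascent therefore solves it in polynomial time.

## 3. Random Arrivals and Unbounded Noise

**Random arrivals.** Suppose that users arrive independently from an unknown distribution $\rho$. Cut time into blocks, each ending as soon as every user has appeared in it. Treat the first visits in a block as one sweep of Algorithm 1, run with horizon $m\lceil T/m\rceil$. When a user returns within a block, repeat that user's recommendation and ignore the reward.

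**Corollary 1.** *Suppose that $1/(\zeta m)\le\rho_i\le\zeta/m$ for all $i$. With probability at least $1-2\delta$, the regret of this procedure is at most $O(\zeta^2L)$ times the bound in (2).*

For nearly uniform arrivals, this replaces the factor $(m+n)^{3/4}$ of Jedra et al. (2024) by $(m+n)^{1/2}$.

**Sub-Gaussian noise.** Suppose that each reward is $M_{ij}$ plus centered $1$-sub-Gaussian noise. Clip the rewards to $[-b,b]$, where $b$ is a large multiple of $\sqrt L$. Clipping moves each mean by $e^{-\Omega(b^2)}$. The mean could be restored by replacing the clipped reward with $b$ or $-b$ with probability $e^{-\Omega(b^2)}$. Hence, except with probability $\delta$, the run coincides with a run on bounded rewards whose means are exactly $M$. Dividing the rewards by $b$ leaves $\kappa$ unchanged, so our upper bounds hold with further logarithmic factors.

## 4. Regret Analysis

### 4.1. Exploration in the Universal Policy Space

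A policy is any map $\pi:[m]\to[n]$. Its value and regret are
$$
\mathcal R(\pi)=\frac1m\sum_iM_{i\pi(i)},\qquad \mathrm{Reg}(\pi)=\max_{\pi'}\mathcal R(\pi')-\mathcal R(\pi).
$$
Define $\widehat{\mathcal R}_\ell$ and $\widehat{\mathrm{Reg}}_\ell$ in the same way from $\widehat M_\ell$. In epoch $\ell$, let $v_{ij}=\phi_{ij}^\top H(q)^{-1}\phi_{ij}$. Up to a constant, $v_{ij}/T_\ell$ bounds the variance that reward noise contributes to the fit at $(i,j)$.

Lemma 5 shows that the design satisfies
$$
\langle q,g\rangle\le\frac{3D}{\gamma_\ell},\qquad
\frac1m\sum_iv_{i\pi(i)}\le24D+8\gamma_\ell\widehat{\mathrm{Reg}}_\ell(\pi)\quad\text{for all }\pi.\tag{3}
$$
These are the two constraints of the implicit optimization problem of Simchi-Levi and Xu. The dimension $D$ replaces the number of actions, and $v_{ij}$ replaces the inverse probability of an action.

Lemma 6 shows that, for all entries,
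$$
|\widehat M_{\ell+1}(i,j)-M_{ij}|\le C_1\sqrt{\frac{\kappa L\,(v_{ij}+D)}{T_\ell}},\tag{4}
$$
where $C_1$ is an absolute constant. By (3) and (4), the error in evaluating any policy is a small fraction of $D/\gamma_\ell$ plus its predicted regret. Induction then gives regret $O(D/\gamma_\ell)$ per round, apart from the uniform exploration.

### 4.2. Key Idea: Turning Bias into Noise

It remains to explain (4). Let $\Lambda=P^\top MQ/(mn)$. When $\Lambda$ is invertible, we have the identity behind the generalized Nyström method (see Nakatsukasa 2020):
$$
M=A\Lambda^{-1}B^\top .
$$
Write $\bar E=\bar A-A$ and $\bar F=\bar B-B$ for the errors of the first probe. Then
$$
M=X^*+\bar E\Lambda^{-1}\bar F^\top,\qquad X^*:=\bar A\Lambda^{-1}B^\top-\bar E\Lambda^{-1}\bar B^\top\in\mathcal T.\tag{5}
$$
The term $\bar E\Lambda^{-1}\bar F^\top$ is the misspecification. The design and the regression weights also depend on $\bar E$ and $\bar F$, so we cannot count on it to average out.

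Now write $E=\widehat A-A$ and $F=\widehat B-B$ for the errors of the second probe. Then $Z=(E-\bar E)\Gamma(F-\bar F)^\top$, and the misspecification left after the correction is, up to sign,
$$
R:=Z-\bar E\Lambda^{-1}\bar F^\top=E\,\Gamma(F-\bar F)^\top-\bar E\,\Gamma F^\top+\bar E(\Gamma-\Lambda^{-1})\bar F^\top.\tag{6}
$$
The first term is linear in $E$ and the second is linear in $F$. Given the regression weights, both matrices have independent centered rows. The third term is of lower order, because $\Lambda$ has only $r^2$ entries and is estimated from the ratings of all users.

## 5. Concluding Remarks

We have shown that well-conditioned low-rank contextual bandits can be learned at the optimal rate in polynomial time, without cluster structure.

**Future directions.** We do not know whether the factor $\sqrt\kappa$ in the leading term is necessary. In particular, our analysis does not give the optimal rate when the nonzero singular values have very different sizes. We have not optimized the additive term in (2), and the algorithm takes $r$, $\alpha$ and $s$ as inputs. It would also be useful to handle very uneven arrival rates without the factor $\zeta^2$.

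## Appendix A. Proofs of Theorem 1 and Corollary 1

### A.1. Definitions

If $T<N_0$, the regret is at most $2\alpha N_0$ and (2) holds. So assume $T\ge N_0$. Each round has nonnegative regret, so we may let the algorithm finish the epoch that contains round $T$. There are $O(\log T)$ epochs, and each has $T_\ell\le2T$.

Within an epoch, write $\tau=T_\ell$, $N=N_\ell$, $\gamma=\gamma_\ell$ and $\varepsilon=\varepsilon_\ell$. Since $s^2=\alpha^2/(\kappa^2r)\le1$, the parameters satisfy
$$
\min\{N,\tau\}\ge N_0\ge\frac{C_0r^2dL}{s^2}\ge C_0DL,\qquad \frac{\tau dL}{s^2N^2}\le\kappa.\tag{7}
$$
Until §A.6, the constants in $O(\cdot)$ do not depend on $c$ or $C_0$, provided that $C_0$ is large enough.

Call an event *likely* if the probability that it fails while all earlier likely events hold is $O(d^2e^{-4L})$. We use $O(1)$ such events per epoch. Since $T\ge C_0$, they hold together with probability at least $1-\delta$.

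We use Hoeffding's inequality and the following standard bounds for independent summands.

- *Bernstein.* If centered variables are bounded in absolute value by $b$ and have total variance at most $\sigma^2$, their sum has absolute value at most $\sigma\sqrt{2u}+2bu/3$, except with probability $2e^{-u}$.
- *Chernoff.* A sum of Bernoulli variables with total mean at most $\mu$ is at most $2\mu+u$, except with probability $e^{-u}$.
- *Matrix Bernstein* (Tropp 2012, Theorem 1.6). Suppose that centered $m\times n$ matrices satisfy $\|X_t\|\le b$, and that $\|\sum\mathbb EX_tX_t^\top\|$ and $\|\sum\mathbb EX_t^\top X_t\|$ are at most $\sigma^2$. Then $\|\sum X_t\|\le\sigma\sqrt{2u}+2bu/3$, except with probability $de^{-u}$.
- *Matrix Chernoff* (Tropp 2012, Theorem 1.1). Suppose that $0\preceq X_t\preceq bI$ in dimension at most $D$, and that $\sum\mathbb EX_t=\tau I$. Then $\sum X_t\succeq\frac\tau2I$, except with probability $De^{-\tau/(8b)}$.

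### A.2. High-probability Events

The first lemma shows that the sketches capture the row and column spaces of $M$.

**Lemma 1.** *We have $P^\top P\preceq mI$ and $Q^\top Q\preceq nI$, and the rows of $P$ and $Q$ have norm at most $1/s$. It is likely that $\sigma_{\min}(\Lambda)\ge s/4$, in which case $M=A\Lambda^{-1}B^\top$.*

*Proof.* The first claims hold because the projection multiplies each row by a number in $[0,1]$.

Write $M=U\Sigma V^\top$ with $U^\top U=mI$, $V^\top V=nI$, and $\Sigma\succeq sI$ diagonal. Since $\|\Sigma U_i\|^2=\frac1n\sum_jM_{ij}^2\le1$, we have $\|U_i\|\le1/s$.

Apply matrix Bernstein to the centered versions of $\sqrt{mn}\,y\,e_ie_j^\top/N_0$, with $b=\sigma^2=d/N_0$ and $u=4L$. It is likely that
$$
\theta:=\frac{2\|Y-M\|}{s\sqrt{mn}}=O\Big(\frac1s\sqrt{\frac{dL}{N_0}}\Big)\le\frac1{4\sqrt r}.
$$
Let $\Pi$ be the projection onto the column space of $P'$. Then $\|(I-\Pi)Y\|=\sigma_{r+1}(Y)\le\|Y-M\|$. Hence $\|(I-\Pi)M\|\le2\|Y-M\|$, and so $\|(I-\Pi)U\|\le\theta\sqrt m$.

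Put $S=U^\top P'/m$. Since $SS^\top=U^\top\Pi U/m$, the singular values of $S$ lie in $[\sqrt{1-\theta^2},1]$. Therefore
$$
\|P'-US\|_F^2=m(r-\|S\|_F^2)\le mr\theta^2 .
$$
The rows of $US$ lie in the ball of radius $1/s$, so $\|P-US\|_F\le\|P'-US\|_F$. It follows that
$$
\sigma_{\min}(U^\top P/m)\ge\sqrt{1-\theta^2}-\theta\sqrt r\ge\tfrac12 .
$$
The same holds for $V^\top Q/n$. Thus $\Lambda=(P^\top U/m)\,\Sigma\,(V^\top Q/n)$ has $\sigma_{\min}(\Lambda)\ge s/4$. Substituting $A=U\Sigma(V^\top Q/n)$ and $B^\top=(P^\top U/m)\Sigma V^\top$ gives the identity. ∎

The next two lemmas describe the errors of a probe.

**Lemma 2.** *Condition on the history before a probe. Let $G$ be either of its two error matrices, and let $k_a$ be the number of samples used for row $a$. For every fixed matrix $X$ and every $u\in(0,C_0r^2L]$, with probability at least $1-2e^{-u}$,*
$$
|\langle G,X\rangle|\le3\Big(u\sum_a\frac{\|X_a\|^2}{k_a}\Big)^{1/2}.
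$$

*Proof.* We treat the estimate of $A$; the other case is symmetric. Let $\sigma^2=\sum_a\|X_a\|^2/k_a$. The inner product is a sum of independent terms, each the centered version of $y\langle Q_j,X_a\rangle/k_a$. Their total variance is at most $\sigma^2$, because $Q^\top Q\preceq nI$.

Each term is bounded by $2\|X_a\|/(sk_a)\le2\sigma/(s\sqrt{k_a})$. By (7), $s^2k_a\ge s^2N/d\ge u$, so this is at most $2\sigma/\sqrt u$. Bernstein's inequality gives the bound $(\sqrt2+\frac43)\sigma\sqrt u$. ∎

Call a matrix with $r$ columns *spread* if every submatrix formed by at most $r$ of its rows has squared operator norm $O(DL/N)$.

**Lemma 3.** *In each epoch, the following are likely.*

1. *The matrices $\bar E$, $\bar F$ and $F$ are spread.*
2. *$\|\Gamma\|\le8/s$ and $\|\Gamma-\Lambda^{-1}\|^2=O\big(rL/(s^4N)\big)$.*
3. *$\|\phi_{ij}\|^2\le256\,d/s^2$ for all $i,j$.*
4. *The two probes take $O(N)$ rounds.*

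*It is also likely that the initialization takes $O(N_0)$ rounds.*

*Proof.* The unit sphere of $\mathbb R^r$ has a $\frac14$-net of size at most $9^r$. The norm of an $r\times r$ matrix is at most twice the maximum of its bilinear form over pairs of net points.

(1) Apply Lemma 2 to $X=xz^\top$, where $z$ is a net point and $x$ is a net point placed on a set of $r$ rows. There are at most $(81d)^r$ choices, and $\sum_a\|X_a\|^2/k_a\le d/N$. Taking $u=r\ln(81d)+4L=O(rL)$ gives the claim.

(2) Apply Lemma 2 to $\bar E$ with $X=Pxz^\top/m$, for net points $x,z$ and the same $u$. Now $\sum_a\|X_a\|^2/k\le1/(mk)\le1/N$. Hence
$$
\|P^\top\bar A/m-\Lambda\|=\|P^\top\bar E/m\|=O(\sqrt{rL/N})\le s/8 .
$$
By Lemma 1, $\sigma_{\min}(P^\top\bar A/m)\ge s/8$, so $\|\Gamma\|\le8/s$. The second bound follows from $\Gamma-\Lambda^{-1}=-\Gamma(P^\top\bar E/m)\Lambda^{-1}$. The same argument gives $\sigma_{\min}(Q^\top\bar B/n)\ge s/8$.

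(3) Since $\|P\|\le\sqrt m$, part (2) gives $\sigma_r(\bar A)\ge s\sqrt m/8$. Also $\|A_i\|\le\|Q\|\|M_i\|/n\le1$, and $\|\bar E_i\|\le1$ by part (1) and (7). So the projection of $e_i$ onto the column space of $\bar A$ has squared norm
$$
\beta_i=\bar A_i^\top(\bar A^\top\bar A)^{-1}\bar A_i\le\frac{256}{ms^2}.
$$
Likewise, the projection of $e_j$ onto the column space of $\bar B$ has squared norm $\beta'_j\le256/(ns^2)$.

The orthogonal complement of $\mathcal T$ is the tensor product of the complements of these two column spaces. Hence the projection of $e_ie_j^\top$ onto $\mathcal T$ has squared Frobenius norm $1-(1-\beta_i)(1-\beta_j')\le\beta_i+\beta_j'$. This squared norm equals $\|\phi_{ij}\|^2/(mn)$, which proves the claim.

(4) A probe assigns $\sum_jk_j\le3N$ pairs to independent uniform users. By the Chernoff bound, it is likely that each user gets at most $6N/m+4L=O(N/m)$ of them, besides that user's own $k$ pairs. So the probe takes $O(N/m)$ sweeps. The initialization is handled in the same way. ∎

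**Lemma 4.** *In each epoch, it is likely that $\sum_{t\in\mathcal I}\phi_{i_tj_t}\phi_{i_tj_t}^\top\succeq\frac\tau2H(q)$ and that no pair is explored more than $5\tau/D$ times.*

*Proof.* Given the history before Step 3, the choices for different pairs of a sweep and a user are independent. Since $\frac1{mn}\sum_{ij}\phi_{ij}\phi_{ij}^\top=I$, the sum in the statement has mean $\tau H(q)$.

After conjugation by $H(q)^{-1/2}$, each summand has norm at most $b=256d/(s^2\varepsilon)$, by Lemma 3. Since $\tau\varepsilon=N_0/2$, we have $\tau/b\ge C_0L/512$. Matrix Chernoff gives the first claim.

A pair is explored $\tau(q_{ij}+\varepsilon/(mn))\le2\tau/D$ times in expectation, because $D\le2mn$ and $\varepsilon\le\frac12$. The second claim follows from the Chernoff bound and $4L\le\tau/D$. ∎

### A.3. Per-Epoch Properties of the Design

**Lemma 5.** *The design $q$ satisfies (3).*

*Proof.* Let $J$ be the objective in (1) and $q^*$ an exact maximizer. Put $H^*=H(q^*)$ and $v^*_{ij}=\phi_{ij}^\top(H^*)^{-1}\phi_{ij}$. Then $\nabla J(q^*)=v^*-\gamma g$, and
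$$
\langle q^*,v^*\rangle=\operatorname{tr}\big((H^*)^{-1}(H^*-\varepsilon I)\big)\le\dim\mathcal T\le D.
$$
Moving from $q^*$ toward $0$ is feasible, so $\gamma\langle q^*,g\rangle\le\langle q^*,v^*\rangle\le D$.

Fix a policy $\pi$, and let $\mathcal U=\{i:q^*_{i\pi(i)}<1/D\}$. Let $q'$ equal $1/(2m)$ at $(i,\pi(i))$ for $i\in\mathcal U$, and zero elsewhere. A small step from $q^*$ toward $q'$ is feasible. Hence
$$
\langle q',v^*-\gamma g\rangle\le\langle q^*,v^*-\gamma g\rangle\le D,
$$
which gives $\frac1m\sum_{i\in\mathcal U}v^*_{i\pi(i)}\le2D+\gamma\widehat{\mathrm{Reg}}_\ell(\pi)$. For $i\notin\mathcal U$, we have $H^*\succeq\phi_{i\pi(i)}\phi_{i\pi(i)}^\top/D$, so $v^*_{i\pi(i)}\le D$. Therefore
$$
\frac1m\sum_iv^*_{i\pi(i)}\le3D+\gamma\widehat{\mathrm{Reg}}_\ell(\pi).
$$

We now pass to the approximate solution $q$. Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $(H^*)^{-1}H(q)$. Then
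$$
1\ge J(q^*)-J(q)=\langle\nabla J(q^*),q^*-q\rangle+\sum_h(\lambda_h-1-\ln\lambda_h).
$$
Every term on the right is nonnegative, so each $\lambda_h$ lies in $[\frac18,4]$. Thus $v_{ij}\le8v^*_{ij}$, which gives the second part of (3). For the first part, $D\ge2$ gives
$$
\gamma\langle q,g\rangle\le\gamma\langle q^*,g\rangle+\sum_h\ln\lambda_h+1\le D+D\ln4+1\le3D.\qquad∎
$$

### A.4. Bounding the Prediction Error of Rewards

This is the central lemma.

**Lemma 6.** *There is an absolute constant $C_1$ such that, in each epoch, it is likely that (4) holds for all $(i,j)$.*

*Proof.* Clipping cannot increase the error, so we study $Z+\widehat X$. Fix $(i,j)$. We apply three concentration bounds, each failing with probability $O(e^{-4L})$. A union bound over the $mn$ entries then completes the proof.

*Step 1: the regression weights.* By Lemma 4, the Gram matrix $\Xi=\sum_{t\in\mathcal I}\phi_{i_tj_t}\phi_{i_tj_t}^\top$ is invertible. Put $w_t=\phi_{ij}^\top\Xi^{-1}\phi_{i_tj_t}$ for $t\in\mathcal I$. Then
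$$
\widehat X_{ij}=\sum_tw_t(y_t-Z_{i_tj_t}),\qquad \sum_tw_t^2=\phi_{ij}^\top\Xi^{-1}\phi_{ij}\le\frac{2v_{ij}}\tau,
$$
and $\sum_tw_tX_{i_tj_t}=X_{ij}$ for every $X\in\mathcal T$.

By (5) and (6), $M-Z=X^*-R$ with $X^*\in\mathcal T$. Hence
$$
Z_{ij}+\widehat X_{ij}-M_{ij}=\sum_tw_t(y_t-M_{i_tj_t})+\langle W,R\rangle,\qquad W:=e_ie_j^\top-\sum_tw_te_{i_t}e_{j_t}^\top.\tag{8}
$$
The choices in Step 3 of the algorithm do not depend on the rewards of that step. Given the earlier history and these choices, the weights are fixed, and the noise terms are independent and centered. By Hoeffding's inequality, the first sum in (8) is $O(\sqrt{Lv_{ij}/\tau})$.

*Step 2: a weighted norm of $W$.* Let $K_{ab}$ be the number of times $(a,b)$ was explored, plus $\tau/D$ if $(a,b)=(i,j)$. By Lemma 4 and the choice of $k_b$ in the second probe,
$$
K_{ab}\le\frac{6\tau}D,\qquad\sum_bK_{ab}\le\frac{2\tau}m,\qquad\sum_aK_{ab}\le c_b+\frac\tau n\le\frac{\tau k_b}N.\tag{9}
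$$
Put $\omega_{ab}=W_{ab}^2/K_{ab}$, with $0/0=0$. Applying Cauchy–Schwarz at each entry gives
$$
\omega:=\sum_{ab}\omega_{ab}\le\sum_tw_t^2+\frac D\tau\le\frac{2v_{ij}+D}\tau .
$$
It remains to show that $|\langle W,R\rangle|=O(\sqrt{\kappa L\omega})$.

*Step 3: weighted sums of spread rows.* If $G$ is spread and $z_b\ge0$, then
$$
\Big\|\sum_bz_bG_bG_b^\top\Big\|\le\Big(\max_bz_b+\frac1r\sum_bz_b\Big)\cdot O\Big(\frac{DL}N\Big).
$$
To see this, sort the $z_b$ in decreasing order and cut them into groups of $r$. Each group contributes at most its largest weight times $O(DL/N)$. The largest weight in each group after the first is at most the average weight in the preceding group.

Combine this with (9), using $\tau/D\le\tau/(rm)$ and $\tau/D\le\tau/(rn)\le\tau k_b/(rN)$. For all $a$ and $b$, and for $G\in\{\bar F,\,F-\bar F\}$, we get
$$
\Big\|\sum_{b'}K_{ab'}G_{b'}G_{b'}^\top\Big\|=O\Big(\frac\tau m\cdot\frac{dL}N\Big),\qquad
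\Big\|\sum_{a'}K_{a'b}\bar E_{a'}\bar E_{a'}^\top\Big\|=O\Big(\frac{\tau k_b}N\cdot\frac{dL}N\Big).\tag{10}
$$

*Step 4: the first term of (6).* Condition on the history before the second probe and on $F$. This fixes $W$, $\Gamma$ and $G=F-\bar F$, and it does not change the law of $E$. We have $\langle W,E\Gamma G^\top\rangle=\langle E,X\rangle$, where $X_a=\Gamma\sum_bW_{ab}G_b$. By Cauchy–Schwarz,
$$
\Big\|\sum_bW_{ab}G_b\Big\|^2\le\Big(\sum_b\omega_{ab}\Big)\Big\|\sum_bK_{ab}G_bG_b^\top\Big\|.
$$
Using $k\ge N/m$, Lemma 3, (10) and (7),
$$
\sum_a\frac{\|X_a\|^2}k=O\Big(\frac mN\cdot\frac\omega{s^2}\cdot\frac{\tau dL}{mN}\Big)=O(\kappa\omega).
$$
Lemma 2 with $u=4L$ bounds this term by $O(\sqrt{\kappa L\omega})$.

*Step 5: the second term of (6).* Condition only on the history before the second probe. We have $\langle W,\bar E\Gamma F^\top\rangle=\langle F,X\rangle$, where now $X_b=\Gamma^\top\sum_aW_{ab}\bar E_a$. The second bound in (10) gives
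$$
\sum_b\frac{\|X_b\|^2}{k_b}=O\Big(\sum_b\frac1{k_b}\cdot\frac{\sum_a\omega_{ab}}{s^2}\cdot\frac{\tau k_bdL}{N^2}\Big)=O(\kappa\omega).
$$
Lemma 2 again gives $O(\sqrt{\kappa L\omega})$.

*Step 6: the third term of (6).* By Cauchy–Schwarz, the first bound in (10), and Lemma 3,
$$
\begin{aligned}
\big\langle W,\bar E(\Gamma-\Lambda^{-1})\bar F^\top\big\rangle^2
&\le\omega\sum_a\sum_bK_{ab}\big(\bar E_a^\top(\Gamma-\Lambda^{-1})\bar F_b\big)^2\\
&=O\Big(\omega\cdot m\cdot\frac{DL}N\cdot\frac{rL}{s^4N}\cdot\frac{\tau dL}{mN}\Big)\\
&=O\Big(\omega L\cdot\frac{\tau dL}{s^2N^2}\cdot\frac{r^2dL}{s^2N}\Big).
\end{aligned}
$$
By (7), this is $O(\kappa L\omega)$. Substituting the bounds of Steps 1 and 4–6 into (8) proves (4). ∎

### A.5. Bounding the Prediction Error of Regret

Take $c=1/(50C_1)$, and put $\eta_\ell=D/\gamma_\ell=50C_1\sqrt{\kappa DL/T_\ell}$. Then $\eta_\ell=\sqrt2\,\eta_{\ell+1}$. The next lemma adapts the induction of Agarwal et al. (2014) and Simchi-Levi and Xu (2022).

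**Lemma 7.** *If all likely events hold, then for every $\ell\ge2$ and every policy $\pi$,*
$$
|\widehat{\mathrm{Reg}}_\ell(\pi)-\mathrm{Reg}(\pi)|\le\tfrac12\mathrm{Reg}(\pi)+\eta_\ell .
$$

*Proof.* Suppose that $\widehat{\mathrm{Reg}}_\ell(\pi)\le\frac32\mathrm{Reg}(\pi)+\eta_\ell$ for all $\pi$. This holds for $\ell=1$, since $\widehat M_1=0$. We deduce the statement for $\ell+1$, which in turn implies this hypothesis for $\ell+1$.

By (4), Jensen's inequality and (3),
$$
\begin{aligned}
|\widehat{\mathcal R}_{\ell+1}(\pi)-\mathcal R(\pi)|
&\le C_1\sqrt{\frac{\kappa L}{T_\ell}\Big(25D+8\gamma_\ell\widehat{\mathrm{Reg}}_\ell(\pi)\Big)}\\
&\le\frac1{10}\sqrt{\eta_\ell\big(\eta_\ell+\widehat{\mathrm{Reg}}_\ell(\pi)\big)}\\
&\le\frac{\eta_\ell+\widehat{\mathrm{Reg}}_\ell(\pi)}{10}\le\frac{\eta_\ell}5+\frac3{20}\mathrm{Reg}(\pi).
\end{aligned}
$$
Let $\mathcal R^*=\max_\pi\mathcal R(\pi)$. Applying this bound to an optimal policy gives $\max_\pi\widehat{\mathcal R}_{\ell+1}(\pi)\ge\mathcal R^*-\eta_\ell/5$. Applying it to any $\pi$ gives
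$$
\widehat{\mathcal R}_{\ell+1}(\pi)\le\mathcal R^*-\tfrac{17}{20}\mathrm{Reg}(\pi)+\eta_\ell/5 .
$$
So the two maxima differ by at most $\eta_\ell/5$. Therefore
$$
|\widehat{\mathrm{Reg}}_{\ell+1}(\pi)-\mathrm{Reg}(\pi)|\le\tfrac25\eta_\ell+\tfrac3{20}\mathrm{Reg}(\pi)\le\eta_{\ell+1}+\tfrac12\mathrm{Reg}(\pi).\qquad∎
$$

### A.6. Bounding the True Regret

*Proof of Theorem 1.* Each round costs at most $2\alpha$. By Lemma 3, the initialization and the play step of epoch 1 cost $O(\alpha N_0)$. The probes of epoch $\ell$ cost
$$
O(\alpha N_\ell)=O\big(\alpha N_0+\sqrt{\kappa DT_\ell L}\big).
$$

Consider the play step of an epoch $\ell\ge2$. The recommendations in one sweep form a random policy $\pi$, and the sweep costs $m\,\mathrm{Reg}(\pi)$. By (3) and $g_{ij}\le2\alpha$,
$$
\mathbb E\,\widehat{\mathrm{Reg}}_\ell(\pi)\le\langle q,g\rangle+2\alpha\varepsilon_\ell\le3\eta_\ell+2\alpha\varepsilon_\ell .
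$$
Lemma 7 gives $\mathrm{Reg}\le2\widehat{\mathrm{Reg}}_\ell+2\eta_\ell$, using only events from earlier epochs. So $\mathbb E\,\mathrm{Reg}(\pi)\le8\eta_\ell+4\alpha\varepsilon_\ell$. By Hoeffding's inequality, it is likely that the play step costs at most
$$
T_\ell(8\eta_\ell+4\alpha\varepsilon_\ell)+O(\sqrt{T_\ell L})=O\big(\sqrt{\kappa DT_\ell L}+\alpha N_0\big).
$$

The lengths $T_\ell$ double and are at most $2T$, and there are $O(L)$ epochs. Hence
$$
\mathrm{Regret}(T)=O\big(\sqrt{\kappa DTL}+\alpha N_0L\big).
$$
Since $\alpha N_0=O(\kappa^2r^3dL/\alpha)$, this is (2). The last claim of the theorem follows from $\mathrm{Regret}(T)\le2\alpha T$ and $\min\{\alpha T,x/\alpha\}\le\sqrt{Tx}$, with $x=\kappa^2r^3dL^2$. ∎

*Proof of Corollary 1.* A completed block has at least $m$ rounds, so at most $\lceil T/m\rceil$ blocks begin. A block lasts more than $\lceil4\zeta mL\rceil$ rounds with probability at most $me^{-4L}$. In that many rounds, a given user appears $O(\zeta^2L)$ times, except with probability $e^{-4L}$.

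So, except with probability $2mTe^{-4L}\le\delta$, every recommendation of Algorithm 1 is repeated $O(\zeta^2L)$ times. Apply Theorem 1 with horizon $m\lceil T/m\rceil\le T+m$. The extra $m$ rounds are absorbed by the additive term in (2). ∎

## Appendix B. Proof of Theorem 2

We embed many copies of the multi-armed lower bound of Auer et al. (2002) in one well-conditioned matrix. Rewards take values in $\{-1,1\}$.

Split the users into $r$ equal groups, and do the same for the items. Let $M^0_{ij}$ be half the entry of the $r\times r$ Sylvester–Hadamard matrix indexed by the groups of $i$ and $j$. All $r$ nonzero singular values of $M^0$ equal $\frac12\sqrt{mn/r}$. In every row, at least $r/2$ item groups have value $\frac12$.

We use two constructions. Each divides the users into *cells*. A cell is visited $\tau$ times and has $K$ *candidates*, all of value $\frac12$ under $M^0$.

1. A cell is one user, and its candidates are $K=r/2$ item groups. Here $\tau=T/m$.
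2. A cell is one user group, and its candidates are $K=n/2$ single items. Here $\tau=T/r$.

In both constructions, $2\le K\le\tau$. Put $\Delta=\frac15\sqrt{K/\tau}\le\frac15$. In each cell, choose one candidate independently and uniformly, and raise its value by $\Delta$ for the users of that cell.

The resulting matrix $M$ has at most $r$ distinct columns in the first construction, and at most $r$ distinct rows in the second. In both, $\|M-M^0\|_F\le\Delta\sqrt{mn/r}$. So $M$ has rank $r$ and $\sigma_r(M)\ge\frac14\sqrt{mn/r}$. Assumption 1 therefore holds with $\alpha=1$ and $\kappa=4$.

Fix a cell and the choices in all other cells. Let $\mathbb P_h$ be the law of the interaction when candidate $h$ is raised, and $\mathbb P_0$ the law when none is. Let $n_h$ count the rounds in which this cell receives candidate $h$. The Bernoulli divergence satisfies
$$
\mathrm{KL}\big(\tfrac34\,\big\|\,\tfrac34+\tfrac\Delta2\big)\le\frac{(\Delta/2)^2}{0.85\cdot0.15}\le2\Delta^2 .
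$$
By the chain rule and Pinsker's inequality,
$$
\mathbb E_h[n_h]\le\mathbb E_0[n_h]+\tau\Delta\sqrt{\mathbb E_0[n_h]} .
$$
Since $\sum_hn_h\le\tau$, averaging over $h$ gives
$$
\frac1K\sum_h\mathbb E_h[n_h]\le\frac\tau K+\tau\Delta\sqrt{\frac\tau K}\le\frac\tau2+\frac\tau5\le\frac{3\tau}4 .
$$
Every other recommendation to the cell costs at least $\Delta$. So the expected regret of each cell is at least $\Delta\tau/4=\sqrt{K\tau}/20$.

Summing over cells gives $\frac1{20}\sqrt{rmT/2}$ in the first construction and $\frac1{20}\sqrt{rnT/2}$ in the second. The larger of the two is at least $\frac1{40}\sqrt{r(m+n)T}$. Some fixed choice of the raised candidates attains at least this average. ∎
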